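\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\DeclareMathOperator{\Sat}{Sat}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Largest Consistent Subsystems of Max-T Fuzzy Relational Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal consistent subsystems of a system of max-$T$ fuzzy relational equations can have very different sizes, and finding a largest one is NP-hard. We study this problem for $n$ equations, $m$ unknowns and any continuous t-norm $T$. We credit each satisfied equation to one unknown, and show that any lower bounds on these credits can be met or refuted in $O(nm)$ operations, once the thresholds of the system are computed and sorted. It follows that a consistent subsystem with $r$ equations, if there is one, is found in $O(2^{m+r}nm)$ operations, and that a largest one is found in $O(2^m nm)$ operations for systems in general position. For every system with $m\geq2$, we obtain a consistent subsystem of at least $1-\varepsilon$ times the largest size in $O((3+3/\varepsilon)^{m-1}nm\log m)$ operations. Under the Strong Exponential Time Hypothesis, the base $2$ in general position is optimal for the minimum, the product and \L ukasiewicz's t-norm, and for the last two the exponent of $1/\varepsilon$ cannot be lowered to $(1-\gamma)m$ for any $\gamma>0$. Without general position, the exact problem still takes $O(2^m nm)$ operations for the minimum, but is W[1]-hard in $m$ for the other two t-norms.
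\end{abstract}

\section{Introduction}

Since the work of Sanchez \cite{sanchez} and its extension to t-norms \cite{miyakoshi,pedrycz}, the consistency of a system $A\Box_T^{\max}x=b$ of $n$ equations in $m$ unknowns can be decided by testing a single vector. When the test fails, there are two usual remedies. One can change $b$ as little as possible, for the $L_\infty$ norm \cite{cuninghame,baajcheb} or, by mixed-integer programming, for the $L_1$ and $L_2$ norms \cite{baajmip}. Or one can keep $b$ and retain as many equations as possible \cite{cechlarova,li}. The second remedy is natural when each equation is a training example and some examples are outliers. Cechl\'arov\'a and Diko \cite{cechlarova} showed that it leads to an NP-hard problem.

Baaj \cite{baaj} studied consistent subsystems that are maximal for inclusion. For the minimum, the product and \L ukasiewicz's t-norm, he constructed a canonical one, indexed by a set $N_c$. For the minimum, he also generated all consistent subsystems, of which there may be exponentially many in $n$, and he left the other two t-norms aside. He observed that maximal subsystems need not have the same size. In fact $N_c$ may contain a single equation although $m$ equations can be satisfied together, see (Example \ref{ex:1}).

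In this article, we look for a \emph{largest} consistent subsystem. We are interested in systems with many equations and a moderate number of unknowns, as in learning. General methods are then expensive. Trying all relevant vectors takes about $n^m$ steps. Since each equation describes a union of boxes, Chan's algorithm \cite{chan} lowers this to $O(n^{m/2})$ for fixed $m\geq3$. Random sampling \cite{aronov} gives good approximations when the optimum is a fixed fraction of $n$, but does not help when it is small. For ordinary linear equations, an exponent of $n$ that grows with the parameters appears unavoidable: finding $r$ consistent equations is W[1]-hard in $m+r$ \cite{gkr}.

We show that max-$T$ systems behave differently. We credit each equation satisfied by a vector to the first unknown that realizes it. Our main tool, (Theorem \ref{th:quota}), states that \textit{the vectors which give each unknown at least a prescribed number of equations are closed under the minimum, and the least one is computed in linear time.} Here vectors range over a finite grid that loses no consistent subsystem, and times are counted after an initial sort. For every continuous t-norm, we deduce the following.
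\begin{itemize}
\item A consistent subsystem with $r$ equations is found, or shown not to exist, in $O(2^{m+r}nm)$ operations. For a system in general position (Definition \ref{def:overlap}), a largest one is found in $O(2^m nm)$ operations (Theorem \ref{th:exact}). For the three usual t-norms, almost every system is in general position.
\item For any system with $m\geq2$ and any nonnegative weights on its equations, a consistent subsystem of at least $1-\varepsilon$ times the largest weight is found in $O((3+3/\varepsilon)^{m-1}nm\log m)$ operations (Theorem \ref{th:scheme}). The method is deterministic, and the guarantee holds however small the optimum is compared with $n$.
\end{itemize}
These results also hold when the equations only have to be satisfied up to a tolerance, general position being then understood for that tolerance. To our knowledge, no earlier algorithm gave these guarantees with an exponent of $n$ independent of $m$ and $r$.

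We then prove lower bounds. Under the Strong Exponential Time Hypothesis, the base $2$ in general position is optimal for each of the three usual t-norms (Theorem \ref{th:base}). For the product and \L ukasiewicz's t-norm, the same hypothesis shows that the exponent of $1/\varepsilon$ is asymptotically optimal, and the exact problem without general position is W[1]-hard in $m$ (Theorem \ref{th:ties}). This separates these two t-norms from the minimum, for which general position is not needed (Proposition \ref{prop:min}).

Some of the techniques we use are classical. Constraints closed under the minimum or the maximum are solved by monotone propagation, see Jeavons and Cooper \cite{jeavons}, and our procedure resembles the ascending process of Kelso and Crawford \cite{kelso}. The new point is that the number of satisfied equations splits into $m$ terms to which this principle applies. The sources of the devices used in the lower bounds are given in (Section \ref{sec:lower}).

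We proceed as follows. (Section \ref{sec:background}) fixes the problem, and (Section \ref{sec:prelim}) introduces the shares of the unknowns. The exact algorithms are in (Section \ref{sec:exact}), the approximation method is in (Section \ref{sec:scheme}) and the lower bounds are in (Section \ref{sec:lower}). We end with two open questions.

\section{Background}\label{sec:background}

In this section, we recall max-$T$ systems, their subsystems, and the hypotheses on which our lower bounds rest.

\subsection{Systems of max-\texorpdfstring{$T$}{T} fuzzy relational equations}

A t-norm is a commutative, associative and non-decreasing operation $T$ on $[0,1]$ with neutral element $1$. Throughout, $T$ is continuous. Its residual implicator is $\mathcal I_T(a,c)=\max\{t\in[0,1]\mid T(a,t)\leq c\}$. The three usual t-norms are
\[
T_M(a,t)=\min(a,t),\qquad T_P(a,t)=at,\qquad T_L(a,t)=\max(a+t-1,0).
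\]
Put $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$. Given $A=[a_{ij}]\in[0,1]^{n\times m}$ and $b\in[0,1]^n$, the system $(S):A\Box_T^{\max}x=b$ consists of the equations
\[
\max_{j\in M}T(a_{ij},x_j)=b_i\qquad(i\in N),
\]
with unknown $x\in[0,1]^m$. Vectors are compared componentwise. The system is consistent if and only if it is solved by the vector $e$ with $e_j=\min_{i\in N}\mathcal I_T(a_{ij},b_i)$ \cite{sanchez,miyakoshi,pedrycz}.

\subsection{Subsystems and their Chebyshev distance}

For $R\subseteq N$, the subsystem $(S_R)$ is formed by the equations with index in $R$. For $R\neq\emptyset$, its Chebyshev distance is
\[
\Delta_R=\min_{x\in[0,1]^m}\ \max_{i\in R}\ \Big|\max_{j\in M}T(a_{ij},x_j)-b_i\Big|.
\]

\begin{definition}
Fix a tolerance $\tau\geq0$ and weights $\omega_1,\dots,\omega_n\geq0$. The set of equations satisfied by $x$ is
\[
\Sat(x)=\Big\{i\in N\ \Big|\ \big|\max_{j\in M}T(a_{ij},x_j)-b_i\big|\leq\tau\Big\}.
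\]
The subsystem $(S_R)$ is $\tau$-consistent if $R\subseteq\Sat(x)$ for some $x$. Its weight is $\omega(R)=\sum_{i\in R}\omega_i$. We denote by $\OPT$ the largest weight of a $\tau$-consistent subsystem.
\end{definition}

A non-empty subsystem is thus $\tau$-consistent exactly when $\Delta_R\leq\tau$. With $\tau=0$ and unit weights, $\OPT$ is the largest size of a consistent subsystem.

For $T\in\{T_M,T_P,T_L\}$, Baaj \cite[Lemma 3]{baaj} gives $n^2m$ numbers $\delta^T_{ijk}$, each computed in a constant number of operations, such that for every non-empty $R$
\begin{equation}\label{eq:deltaR}
\Delta_R=\max_{i\in R}\min_{j\in M}\max_{k\in R}\delta^T_{ijk}.
\end{equation}
His canonical subsystem is indexed by $N_c=\{i\in N\mid\min_{j\in M}\max_{k\in N}\delta^T_{ijk}=0\}$. By \cite[Lemmas 1 and 2]{baaj}, this is the set of equations solved by $e$.

\begin{example}\label{ex:1}
Take $T=T_L$, $\tau=0$, unit weights and
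\[
A=\begin{bmatrix}
1&1&1\\ 0.9&0.9&0.5\\ 0.8&0.6&0.8\\ 0.6&0.8&0.7\\ 0.7&0.7&0.9
\end{bmatrix},\qquad
b=\begin{bmatrix}0.2\\0.2\\0.2\\0.2\\0.2\end{bmatrix}.
\]
Then $e=(0.2,0.2,0.2)$ and $N_c=\{1\}$, whereas $(0.4,0.4,0.3)$ solves equations $3$, $4$ and $5$.
\end{example}

\subsection{Complexity hypotheses}

The Exponential Time Hypothesis (ETH) states that, for some $\gamma>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\gamma\nu})$. The Strong Exponential Time Hypothesis (SETH) states that there is no $\gamma>0$ such that, for every $\kappa$, satisfiability of $\kappa$-CNF formulas is decidable in time $O(2^{(1-\gamma)\nu})$ \cite{ip}.

Deciding whether a graph with $D$ vertices has a clique of size $m$ is W[1]-hard in $m$ \cite{df}. Under ETH, it cannot be done in time $f(m)D^{o(m)}$ for any computable $f$ \cite{chen}.

\section{Preliminaries}\label{sec:prelim}

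In this section, we describe the equations by thresholds, restrict the unknowns to a finite grid, and distribute the satisfied equations among the unknowns.

\subsection{Thresholds and notations}

\begin{notation}
For $i\in N$ and $j\in M$, we put
\[
l_{ij}=\min\{t\in[0,1]\mid T(a_{ij},t)\geq b_i-\tau\},\qquad
u_{ij}=\mathcal I_T\big(a_{ij},\min(b_i+\tau,1)\big),
\]
with $l_{ij}=+\infty$ if the set is empty. We also put $X_j=\{u_{ij}\mid i\in N\}\cup\{1\}$ and $X=X_1\times\dots\times X_m$.
\end{notation}

Since $T$ is non-decreasing and continuous, we have
\begin{equation}\label{eq:sat}
i\in\Sat(x)\iff\big(x_j\leq u_{ij}\text{ for all }j\big)\text{ and }\big(x_j\geq l_{ij}\text{ for some }j\big).
\end{equation}
Writing $\beta=b_i-\tau$, we have $l_{ij}=0$ if $\beta\leq0$ and $l_{ij}=+\infty$ if $\beta>a_{ij}$. Otherwise $l_{ij}$ equals $\beta$, $\beta/a_{ij}$ or $1+\beta-a_{ij}$ for $T_M$, $T_P$ or $T_L$ respectively.

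Our algorithms take the thresholds $l_{ij},u_{ij}$ as given, and we count arithmetic operations and comparisons. The thresholds of each column are sorted once, in $O(nm\log n)$ operations. \textit{This cost is to be added to the bounds in (Theorems \ref{th:quota}, \ref{th:exact} and \ref{th:scheme}).} For the three usual t-norms and rational data, all the numbers involved have polynomial length.

\begin{definition}\label{def:overlap}
The overlap of the system is
\[
d=\max_{j\in M}\ \max_{t\in[0,1]}\ \big|\{i\in N\mid l_{ij}\leq t\leq u_{ij}\}\big|.
\]
The system is in general position if $d\leq1$.
\end{definition}

Suppose that $\tau=0$, $b_i>0$ and $a_{ij}\neq b_i$. For $T_M$, $T_P$ and $T_L$, the interval $[l_{ij},u_{ij}]$ is then either empty or reduced to the point $b_i$, $b_i/a_{ij}$ or $1+b_i-a_{ij}$ respectively. Hence, for these t-norms and $\tau=0$, the pairs $(A,b)$ that are not in general position form a set of measure zero.

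\begin{lemma}\label{lem:grid}
For every $x\in[0,1]^m$ there is $z\in X$ such that $\Sat(x)\subseteq\Sat(z)$.
\end{lemma}
\begin{proof}
Let $z_j$ be the least element of $X_j$ with $z_j\geq x_j$. Then $x_j\leq u_{ij}$ implies $z_j\leq u_{ij}$, and $x_j\geq l_{ij}$ implies $z_j\geq l_{ij}$. We conclude by (\ref{eq:sat}).
\end{proof}

\subsection{The share of an unknown}

We credit an equation $i\in\Sat(x)$ to the least index $j$ such that $x_j\geq l_{ij}$.

\begin{definition}
The set of equations credited to $j$ at $x$ is
\begin{equation}\label{eq:Nj}
N_j(x)=\big\{i\in N\ \big|\ l_{ij}\leq x_j\leq u_{ij},\quad x_k\leq u_{ik}\text{ for all }k\neq j,\quad x_k<l_{ik}\text{ for all }k<j\big\}.
\end{equation}
The share of $j$ at $x$ is $s_j(x)=\omega(N_j(x))$.
\end{definition}

By (\ref{eq:sat}), the sets $N_j(x)$ are disjoint and their union is $\Sat(x)$, so
\begin{equation}\label{eq:sum}
\omega(\Sat(x))=s_1(x)+\dots+s_m(x).
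\end{equation}
The share $s_j$ is not monotone in $x_j$, but it is non-increasing in all the other unknowns.

\begin{lemma}\label{lem:mono}
If $x\leq z$ and $x_j=z_j$, then $s_j(x)\geq s_j(z)$. Consequently, if $x\leq z$ and $s_j(x)<s_j(z)$, then $x_j<z_j$.
\end{lemma}
\begin{proof}
In (\ref{eq:Nj}), every condition on a coordinate $k\neq j$ is an upper bound. So $N_j(z)\subseteq N_j(x)$, and the weights are nonnegative.
\end{proof}

An \emph{ascent} is a sequence of vectors which starts at the least element of $X$, and in which each step replaces one coordinate $x_j<1$ by its successor in $X_j$. We say that this step \emph{raises} $x_j$. An ascent has at most $nm$ steps. For $\tau=0$, it starts at $e$.

\begin{lemma}\label{lem:cost}
Along an ascent, all the shares can be maintained with $O(nm)$ operations in total. In particular, there are $O(nm)$ updates of a share.
\end{lemma}
\begin{proof}
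To each pair $(i,j)$ correspond two events: $x_j\geq l_{ij}$ becomes true, and $x_j>u_{ij}$ becomes true. Each occurs at most once, possibly at the start. The events caused by raising $x_j$ are read by advancing a pointer in the sorted list of column $j$.

For each equation $i$, we store whether an event of the second kind has occurred, and the least column for which an event of the first kind has occurred. These data determine whether $i$ is satisfied and to which unknown it is credited. An event is therefore processed in a constant number of operations and changes at most two shares.
\end{proof}

\section{Finding a largest consistent subsystem of a system of max-\texorpdfstring{$T$}{T} fuzzy relational equations}\label{sec:exact}

In this section, we first solve the problem in which a lower bound is imposed on each share. We then let these bounds vary.

\subsection{The least vector with prescribed shares}

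For $w\in\mathbb R^m$, we put
\[
\mathcal P(w)=\{x\in X\mid s_j(x)\geq w_j\text{ for all }j\in M\}.
\]

\begin{theorem}\label{th:quota}
For every continuous t-norm, tolerance, nonnegative weights and $w\in\mathbb R^m$:
\begin{enumerate}
\item The set $\mathcal P(w)$ is closed under the componentwise minimum.
\item In $O(nm)$ operations, one can compute its least element or establish that it is empty.
\end{enumerate}
\end{theorem}
\begin{proof}
$\bullet$ Let $z,z'\in\mathcal P(w)$, let $x=\min(z,z')\in X$ and let $j\in M$. By symmetry, assume $x_j=z_j$. Then $s_j(x)\geq s_j(z)\geq w_j$ by (Lemma \ref{lem:mono}).

$\bullet$ Consider the following ascent. If the current vector $x$ is in $\mathcal P(w)$, return it. Otherwise choose $j$ with $s_j(x)<w_j$. If $x_j=1$, report that $\mathcal P(w)$ is empty. If $x_j<1$, raise $x_j$.

Let $z\in\mathcal P(w)$. We have $x\leq z$ at the start. If $x\leq z$ and $j$ is chosen, then $s_j(x)<w_j\leq s_j(z)$, so $x_j<z_j$ by (Lemma \ref{lem:mono}). Thus emptiness is not reported. As $z_j\in X_j$, we still have $x\leq z$ after raising $x_j$. Hence, if $\mathcal P(w)\neq\emptyset$, the ascent returns an element of $\mathcal P(w)$ lying below all the others.

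We keep the indexes $j$ with $s_j(x)<w_j$ in a doubly linked list, at constant cost per update of a share. The bound follows from (Lemma \ref{lem:cost}).
\end{proof}

\begin{example}(continued)
In (Example \ref{ex:1}), we have $l_{ij}=u_{ij}=1.2-a_{ij}$, and the system is in general position. For $w=(1,1,1)$, always choosing the least possible $j$, the ascent is:
\[
\begin{array}{c|c|c}
x&\Sat(x)&(s_1,s_2,s_3)\\\hline
(0.2,0.2,0.2)&\{1\}&(1,0,0)\\
(0.2,0.3,0.2)&\{2\}&(0,1,0)\\
(0.3,0.3,0.2)&\{2\}&(1,0,0)\\
(0.3,0.4,0.2)&\{4\}&(0,1,0)\\
(0.4,0.4,0.2)&\{3,4\}&(1,1,0)\\
(0.4,0.4,0.3)&\{3,4,5\}&(1,1,1)
\end{array}
\]
Bounding each share, rather than their sum, is essential. The vectors $(0.4,0.4,0.2)$ and $(0.2,0.4,0.3)$ each solve two equations, but their minimum solves only one.
\end{example}

\subsection{Exact algorithms}

\begin{theorem}\label{th:exact}
Let $T$ be a continuous t-norm, let $\tau\geq0$, and let $d$ be the overlap of the system.
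\begin{enumerate}
\item For $r\geq1$, a $\tau$-consistent subsystem with $r$ equations is found, or shown not to exist, in $O\big(\binom{m+r-1}{r}nm\big)$ operations, hence in $O(2^{m+r}nm)$ operations.
\item A $\tau$-consistent subsystem of largest size is found in $O((d+1)^m nm)$ operations.
\item In general position, the largest size is at most $m$, and a subsystem of that size is found in $O(2^m nm)$ operations. For $r\leq m$, the first statement then holds with $O\big(\binom mr nm\big)$ operations. In particular, $O(nm)$ operations suffice for $r=m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take unit weights. By (Lemma \ref{lem:grid}) and (\ref{eq:sum}), a $\tau$-consistent subsystem with $r$ equations exists if and only if some $z\in X$ satisfies $\sum_js_j(z)\geq r$. As shares are nonnegative integers, this holds if and only if $\mathcal P(w)\neq\emptyset$ for some vector $w$ of nonnegative integers with sum $r$. There are $\binom{m+r-1}{r}$ such vectors, and we apply (Theorem \ref{th:quota}) to each. If $x\in\mathcal P(w)$, any $r$ equations of $\Sat(x)$ answer the question.

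By (\ref{eq:Nj}), every share is at most $d$. We apply (Theorem \ref{th:quota}) to all $w\in\{0,\dots,d\}^m$ and keep the best vector returned. One of these $w$ is the vector of shares of an optimal $z\in X$, and every element of this $\mathcal P(w)$ is optimal by (\ref{eq:sum}).

If $d\leq1$, only the vectors $w\in\{0,1\}^m$ are needed, and $\binom mr$ of them have sum $r$.
\end{proof}

Together with (\ref{eq:deltaR}), this also gives the $r$ equations that are closest to being consistent.

\begin{corollary}
Let $T\in\{T_M,T_P,T_L\}$ and $1\leq r\leq n$. A set $R$ of size $r$ minimizing $\Delta_R$ is found in $O\big((n+\binom{m+r-1}{r})\,nm\log(2nm)\big)$ operations.
\end{corollary}
\begin{proof}
By (\ref{eq:deltaR}), the minimum is one of the $n^2m$ numbers $\delta^T_{ijk}$. We sort them and find, by binary search, the least one that is a tolerance $\tau$ for which some $r$ equations are $\tau$-consistent. Each test computes and sorts the thresholds, then applies (Theorem \ref{th:exact}).
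\end{proof}

For the minimum, an elementary dynamic program removes the dependence on $d$. Like the method of \cite[Section 5]{baaj}, it follows the order of the second members.

\begin{proposition}\label{prop:min}
For $T=T_M$, any tolerance and any nonnegative weights, a $\tau$-consistent subsystem of weight $\OPT$ is found in $O(2^m nm+n\log n)$ operations.
\end{proposition}
\begin{proof}
Put $Z_i^+=\{t\in[0,1]\mid t\geq b_i-\tau\}$, $Z_i^-=\{t\in[0,1]\mid t>b_i+\tau\}$ and $y_i=\max_j\min(a_{ij},x_j)$. Then
\[
\omega(\Sat(x))=\sum_{i\in N}\omega_i\big(\mathbf 1[y_i\in Z_i^+]-\mathbf 1[y_i\in Z_i^-]\big).
\]
For an upward closed set $Z$, we have $y_i\in Z$ if and only if some $j$ satisfies both $a_{ij}\in Z$ and $x_j\in Z$.

Let $Z_1\supsetneq\dots\supsetneq Z_L$, with $L\leq2n$, be the distinct sets $Z_i^\pm$ other than $\emptyset$ and $[0,1]$, and put $J_k(x)=\{j\mid x_j\in Z_k\}$. Grouping the terms by set gives
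\[
\omega(\Sat(x))=c+\sum_{k=1}^Lg_k(J_k(x)),
\]
where $c$ is a constant and the functions $g_k:2^M\to\mathbb R$ are tabulated in $O(2^m nm)$ operations. The sets $J_k(x)$ form a decreasing chain. Conversely, every chain $J_1\supseteq\dots\supseteq J_L$ arises in this way: if $j$ lies in exactly $k$ of its sets, take $x_j\in Z_k\setminus Z_{k+1}$, where $Z_0=[0,1]$ and $Z_{L+1}=\emptyset$.

Let $G_k(J)$ be the maximum of $\sum_{k'\geq k}g_{k'}(J_{k'})$ over the chains $J\supseteq J_k\supseteq\dots\supseteq J_L$, with $G_{L+1}=0$. Then
\[
G_k(J)=\max\Big(\{g_k(J)+G_{k+1}(J)\}\cup\{G_k(J\setminus\{j\})\mid j\in J\}\Big).
\]
This gives $\OPT=c+G_1(M)$ and an optimal chain in $O(2^m mL)$ operations.
\end{proof}

\section{Method for approximating a largest consistent subsystem of any max-\texorpdfstring{$T$}{T} system}\label{sec:scheme}

In this section, the overlap and the weights are arbitrary, so the shares can take many values. We prescribe only their proportions, and let the ascent find the best scale.

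\subsection{Preliminary result}

Let $v$ be a non-zero vector of $m$ nonnegative integers, and put
\[
\rho_v(x)=\min_{j\,:\,v_j>0}\frac{s_j(x)}{v_j}.
\]
The \emph{$v$-ascent} chooses at each step an index $j$ attaining this minimum. It stops if $x_j=1$ and raises $x_j$ otherwise.

\begin{lemma}\label{lem:balanced}
The $v$-ascent visits a vector that maximizes $\rho_v$ over $X$.
\end{lemma}
\begin{proof}
Let $z\in X$ maximize $\rho_v$, and suppose that $\rho_v(x)<\rho_v(z)$ for every visited $x$. We have $x\leq z$ at the start. If $x\leq z$ and $j$ is chosen, then
\[
s_j(x)=v_j\rho_v(x)<v_j\rho_v(z)\leq s_j(z).
\]
By (Lemma \ref{lem:mono}), $x_j<z_j$. So the ascent does not stop, and its next vector is again below $z$. It therefore never stops, although it has at most $nm$ steps. This is a contradiction.
\end{proof}

\subsection{The approximation method}

For $m=1$, a single ascent visits all of $X$ and finds the optimum. Let $m\geq2$ and $0<\varepsilon<1$, and put
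\[
h=\Big\lceil\frac{m-1}{\varepsilon}\Big\rceil,\qquad q=h-m+1\geq1.
\]
We run the $v$-ascent for every vector $v$ of nonnegative integers with sum $q$. Among all visited vectors $x$, we keep one with the largest $\omega(\Sat(x))$, and we return $R=\Sat(x)$.

\begin{theorem}\label{th:scheme}
Let $m\geq2$ and $0<\varepsilon<1$. For every continuous t-norm, tolerance $\tau\geq0$ and nonnegative weights, this method returns a $\tau$-consistent subsystem $(S_R)$ with
\[
\omega(R)\geq(1-\varepsilon)\,\OPT
\]
in $O\big((3+3/\varepsilon)^{m-1}nm\log m\big)$ operations.
\end{theorem}
\begin{proof}
$\bullet$ For the guarantee, we may assume $\OPT>0$. By (Lemma \ref{lem:grid}) and (\ref{eq:sum}), there is $z\in X$ with $\sum_js_j(z)=\OPT$. Put $\theta=\OPT/h$. Then
\[
\sum_{j\in M}\Big\lfloor\frac{s_j(z)}{\theta}\Big\rfloor>h-m,
\]
so this integer is at least $q$. Hence one of the vectors $v$ that we try satisfies $v_j\theta\leq s_j(z)$ for all $j$, that is, $\rho_v(z)\geq\theta$. By (Lemma \ref{lem:balanced}), the $v$-ascent visits a vector $x$ with $\rho_v(x)\geq\theta$. Therefore
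\[
\omega(\Sat(x))\geq\sum_{j\in M}v_j\theta=\frac qh\,\OPT=\Big(1-\frac{m-1}{h}\Big)\OPT\geq(1-\varepsilon)\OPT.
\]

$\bullet$ The number of vectors $v$ is
\[
\binom{q+m-1}{m-1}=\binom{h}{m-1}\leq\Big(\frac{3h}{m-1}\Big)^{m-1}\leq\Big(3+\frac3\varepsilon\Big)^{m-1}.
\]
We keep the ratios $s_j(x)/v_j$ in a heap and maintain the sum of the shares. By (Lemma \ref{lem:cost}), an ascent costs $O(nm\log m)$ operations. It suffices to record the best vector $v$ and step number, and to repeat that ascent at the end.
\end{proof}

\section{Optimality of the running times}\label{sec:lower}

In this section, $\tau=0$, the weights are equal to $1$, the data are rational, and $|S|$ denotes the length of the input. The reductions from satisfiability split the variables into groups and encode the assignments of a group by an antichain, following \cite{pw,cygan}. In the first one, consistent subsystems are the semi-induced matchings of \cite{errs} for a fixed order, and we use the constant-weight codes of Graham and Sloane \cite{gs}.

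\subsection{Notations and preliminary result}

A \emph{table} is an $n\times m$ matrix $U$ whose entries are nonnegative rationals or $+\infty$. A vector $y\in\mathbb R^m$ \emph{satisfies} row $i$ if $y_j\leq U_{ij}$ for all $j$, with equality for some $j$. Such a column $j$ \emph{witnesses} the satisfied row. Entries that we do not specify are $+\infty$.

A set $R$ of rows is \emph{consistent} if one vector satisfies them all. This holds if and only if each row of $R$ has a finite entry that is smallest in its column among the rows of $R$. One can then take for $y_j$ the minimum of column $j$ over $R$ if it is finite, and $0$ otherwise.

A table is \emph{ordered} if all finite entries of row $i$ are equal to $i$. We identify such a row with the set of columns where it is finite. An ordered table is thus a list of subsets of $M$, and $R$ is consistent if and only if each of its sets contains a \emph{new} column, that is, a column lying in no earlier set of $R$.

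\begin{lemma}\label{lem:table}
Let $T\in\{T_P,T_L\}$ and let $U$ be any table, or let $T=T_M$ and let $U$ be ordered. With $O(nm)$ arithmetic operations, one can construct a max-$T$ system with $n$ equations and $m$ unknowns whose consistent subsystems are the consistent sets of $U$. If $U$ is ordered, this system is in general position.
\end{lemma}
\begin{proof}
Let $H\geq1$ exceed all finite entries, and put $\varphi(y)=\frac12+\frac{y}{2H}$. Set $a_{ij}=0$ when $U_{ij}=+\infty$. The second members and the other coefficients are
\[
\begin{array}{lll}
T_P:&b_i=\tfrac12,&a_{ij}=1/(2\varphi(U_{ij})),\\[2pt]
T_L:&b_i=\tfrac12,&a_{ij}=\tfrac32-\varphi(U_{ij}),\\[2pt]
T_M:&b_i=\varphi(i),&a_{ij}=1.
\end{array}
\]
All lie in $[0,1]$. If $U_{ij}=+\infty$, then $T(a_{ij},t)=0<b_i$ for all $t$. Otherwise $T(a_{ij},t)-b_i$ has the same sign as $t-\varphi(U_{ij})$. So $x$ solves equation $i$ if and only if $(\varphi^{-1}(x_j))_{j\in M}$ satisfies row $i$. A consistent set of rows is satisfied by a vector of $[0,H]^m$, which $\varphi$ maps into $[0,1]^m$. The two notions of consistency therefore agree.

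Finally, $[l_{ij},u_{ij}]$ is empty or equal to $\{\varphi(U_{ij})\}$, and the finite entries in a column of an ordered table are distinct.
\end{proof}

\begin{notation}\label{not:groups}
Let the variables of a $\kappa$-CNF formula be split into $g\geq\kappa$ groups. The letter $\Gamma$ ranges over the sets of $\kappa$ groups. An assignment $\alpha$ of the variables of the groups in $\Gamma$ is admissible if it satisfies every clause whose variables all lie in these groups. We write $\alpha_t$ for its restriction to group $t$.
\end{notation}

Every clause lies within some $\Gamma$. So an assignment of all the variables satisfies the formula if and only if its restriction to each $\Gamma$ is admissible.

\subsection{Systems in general position}

\begin{theorem}\label{th:base}
Assume SETH and let $T\in\{T_M,T_P,T_L\}$. There are no constants $\gamma>0$ and $c$ such that the largest size of a consistent subsystem of a max-$T$ system in general position can be computed in time $O(2^{(1-\gamma)m}|S|^c)$.
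\end{theorem}
\begin{proof}
Suppose that such an algorithm exists, with $\gamma<1$ and $c\geq1$. Fix $\kappa$ and an integer $g\geq2c\kappa/\gamma$. Given a $\kappa$-CNF formula with $\nu$ variables, we add dummy variables and form $g$ groups of $\nu'=\lceil\nu/g\rceil$ variables. We use (Notation \ref{not:groups}).

$\bullet$ Construction. Let $p$ be the least positive even integer with $\binom{p}{p/2}\geq p\,2^{\nu'}$, so that $p=\nu'+O(\log\nu)$. Among the subsets of $\{1,\dots,p\}$ of size $p/2$, at least $2^{\nu'}$ have the same sum modulo $p$. Exchanging a single element changes this sum, so two distinct such subsets satisfy
\begin{equation}\label{eq:code}
|K'\setminus K|\geq2.
\end{equation}
We give each group $t$ a block $B_t$ of $p$ columns, and encode its assignments $\beta$ injectively by such subsets $K_t(\beta)\subseteq B_t$. We add one column $c_\Gamma$ for each $\Gamma$, so that $m=gp+\binom g\kappa$. Our ordered table lists the following sets, those of kind I first and those of kind III last:
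\begin{itemize}
\item[I.] the set $K_t(\beta)$, for each group $t$ and each assignment $\beta$ of this group;
\item[II.] the set $\{c_\Gamma\}\cup\bigcup_{t\in\Gamma}K_t(\alpha_t)$, for each $\Gamma$ and each admissible $\alpha$;
\item[III.] all the subsets of size $p/2+1$ of each block.
\end{itemize}
Put
\[
r=g+\binom g\kappa+\frac{gp}2=m-g\Big(\frac p2-1\Big).
\]
We show that the formula is satisfiable if and only if some consistent set has at least $r$ rows.

$\bullet$ Let $\alpha$ satisfy the formula. Take the $g$ sets of kind I and the $\binom g\kappa$ sets of kind II given by $\alpha$, and the $gp/2$ sets $K_t(\alpha_t)\cup\{j\}$ with $j\in B_t\setminus K_t(\alpha_t)$. Each of these $r$ sets contains a new column.

$\bullet$ Conversely, let $R$ be consistent with $|R|\geq r$. For $F\in R$, let $\mathrm{new}(F)\geq1$ be its number of new columns. We have
\begin{equation}\label{eq:loss}
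\Big|M\setminus\bigcup_{F\in R}F\Big|+\sum_{F\in R}\big(\mathrm{new}(F)-1\big)=m-|R|\leq g\Big(\frac p2-1\Big).
\end{equation}
Say that $F\in R$ \emph{opens} a block if it is the first set of $R$ meeting that block. A set that meets a block contains at least $p/2$ of its columns. So a set that opens $f\geq1$ blocks contributes at least $fp/2-1\geq f(p/2-1)$ to the left side of (\ref{eq:loss}), and the last inequality is strict if $f\geq2$. A block that is never opened contributes $p>p/2-1$ uncovered columns. These contributions already add up to at least $g(p/2-1)$. Hence (\ref{eq:loss}) forces the following:
\begin{itemize}
\item[(a)] every column is covered by $R$;
\item[(b)] a set that opens a block opens only one, and has exactly $p/2$ new columns;
\item[(c)] every other set of $R$ has exactly one new column.
\end{itemize}
A set of kind III that opens a block has $p/2+1$ new columns. A set of kind II that opens a block is the first set of $R$ with its $\Gamma$, so $c_\Gamma$ is new and it has at least $p/2+1$ new columns. By (b), each block $B_t$ is therefore opened by a set $K_t(\beta_t)$ of kind I.

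We claim that if $F\in R$ is of kind I or II and meets a block $B_t$, then $F\cap B_t=K_t(\beta_t)$. Otherwise, take the first $F$ for which this fails, say for the block $B_t$. It opens no block. The earlier sets are of kind I or II, so they cover exactly $K_t(\beta_t)$ within $B_t$. By (\ref{eq:code}), $F$ has at least two new columns, which contradicts (c).

By (a), $R$ contains a set of kind II for each $\Gamma$. By the claim, its admissible assignment is $(\beta_t)_{t\in\Gamma}$. So $(\beta_1,\dots,\beta_g)$ satisfies the formula.

$\bullet$ As $\kappa$ and $g$ are fixed, $m=\nu+O(\log\nu)$. The system given by (Lemma \ref{lem:table}) is in general position, and both its length and its construction time are at most $2^{\kappa\nu/g}\nu^{O(1)}$. Satisfiability is thus decided in time
\[
2^{(1-\gamma)\nu+c\kappa\nu/g}\,\nu^{O(1)}\leq2^{(1-\gamma/2)\nu}\,\nu^{O(1)}.
\]
Since $\gamma$ does not depend on $\kappa$, this contradicts SETH.
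\end{proof}

\subsection{Arbitrary max-product and max-\L ukasiewicz systems}

\begin{theorem}\label{th:ties}
Let $T\in\{T_P,T_L\}$. Below, $f$ is any computable function and $\gamma>0$ and $c$ are any constants.
\begin{enumerate}
\item Deciding whether a max-$T$ system has a consistent subsystem with $r$ equations, $r$ being part of the input, is W[1]-hard in $m$. Under ETH, it cannot be done in time $f(m)|S|^{o(m)}$.
\item Under SETH, it cannot be done in time $f(m)\,r^{(1-\gamma)m}|S|^c$.
\item Under SETH, no algorithm that is given $(S)$ and $\varepsilon$ finds a consistent subsystem with at least $(1-\varepsilon)\OPT$ equations in time $f(m)\,(1/\varepsilon)^{(1-\gamma)m}|S|^c$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (Lemma \ref{lem:table}), it suffices to construct tables.

$\bullet$ Proof of the first statement. We look for a clique of size $m\geq2$ in a graph on $\{1,\dots,D\}$ with adjacency function $E(s,t)\in\{0,1\}$, where $E(s,s)=0$. For $s,t\in\{1,\dots,D\}$, put
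\[
\psi(s,t)=E(s,t)+D-t,\qquad\psi(s,D+1)=0,\qquad\mu(s,t)=\psi(s,t)-\psi(s,t+1)\in\{0,1,2\}.
\]
Let $P=\binom m2$ and $\Omega=2PD^2$. The table has $m$ columns and the following rows:
\begin{itemize}
\item for $j<k$ and all $s,t$, it has $\mu(s,t)$ copies of the row with entry $s$ in column $j$ and $t+\frac12$ in column $k$;
\item for all $k$ and $t$, it has $\Omega+(k-1)t$ copies of the row with entry $t$ in column $k$.
\end{itemize}
Let $y\in\{1,\dots,D\}^m$. It satisfies a row of the first kind exactly when $s=y_j$ and $t\geq y_k$. So the number of rows that it satisfies is
\[
\sum_{j<k}\psi(y_j,y_k)+m\Omega+\sum_k(k-1)y_k=m\Omega+PD+\sum_{j<k}E(y_j,y_k).
\]
Any other $y\in\mathbb R^m$ satisfies at most $(m-1)\Omega+PD$ rows of the second kind, and there are at most $\Omega$ rows of the first kind. Hence $r=m\Omega+PD+P$ rows can be satisfied if and only if the graph has a clique of size $m$. The table has size polynomial in $m$ and $D$, so the statement follows from \cite{df,chen}.

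$\bullet$ Proof of the second statement. Suppose that such an algorithm exists, with $\gamma<1$ and $c\geq1$. Fix $\kappa$ and an integer $g\geq4c\kappa/\gamma$. For an integer $q\geq1$, put $m=g(q+1)+\binom g\kappa$. We fix $q$ so large that
\begin{equation}\label{eq:q}
\frac{(1-\gamma)m+c(\kappa q+1)}{gq}\leq1-\frac\gamma2.
\end{equation}
This is possible because the left side tends to $1-\gamma+c\kappa/g$ as $q$ grows.

Given a $\kappa$-CNF formula with $\nu$ variables, let $\lambda=\lceil\nu/(gq)\rceil$, $D=2^\lambda$ and $\sigma=q(D-1)$. We add dummy variables and form $g$ groups of $q\lambda$ variables. Each group $t$ receives a block $B_t$ of $q+1$ columns, and each $\Gamma$ receives a column $c_\Gamma$.

We read an assignment $\beta$ of group $t$ as $q$ integers in $\{0,\dots,D-1\}$, and append $\sigma$ minus their sum. This gives an injective encoding $(\pi_j(\beta))_{j\in B_t}$ by nonnegative integers with sum $\sigma$. Let $\Omega=g(q+1)\sigma+1$. The table has the following rows:
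\begin{itemize}
\item For each column $j$ of a block and each $s\in\{0,\dots,\sigma\}$, it has $\Omega+s$ copies of the row with entry $s$ in column $j$.
\item For each pair $(\Gamma,\alpha)$ with $\alpha$ admissible, it has $\Omega$ copies of the row with entry $\eta$ in column $c_\Gamma$ and entry $\pi_j(\alpha_t)+\eta$ in each column $j\in B_t$, $t\in\Gamma$. Here $\eta=\eta(\Gamma,\alpha)$ is $k/(Q+1)$ for the $k$-th of the $Q$ pairs.
\end{itemize}
In each column, distinct rows have distinct finite entries. So, for a given vector, a column witnesses at most one row up to copies. Put $r=m\Omega+g\sigma$.

If $\alpha$ satisfies the formula, set $y_j=\pi_j(\alpha_t)$ for $j\in B_t$, and let $y_{c_\Gamma}$ be the number $\eta$ of the restriction of $\alpha$ to $\Gamma$. Each column $j$ of a block witnesses $\Omega+y_j$ rows of the first kind, and each $c_\Gamma$ witnesses $\Omega$ rows of the second kind. So $y$ satisfies $r$ rows.

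Conversely, let $y$ satisfy at least $r$ rows, of which $m'\leq m$ are distinct. For a column $j$ of a block, put $\xi_j=y_j$ if $y_j\in\{0,\dots,\sigma\}$ and $\xi_j=0$ otherwise. The number of satisfied rows is $m'\Omega+\sum_j\xi_j$, and $\sum_j\xi_j<\Omega$. It follows that $m'=m$ and $\sum_j\xi_j\geq g\sigma$.

In particular, every column is a witness, and $c_\Gamma$ witnesses the row of a pair $(\Gamma,\alpha^\Gamma)$. As this row is satisfied and $\eta<1$, we have
\begin{equation}\label{eq:dominate}
\xi_j\leq\pi_j(\alpha^\Gamma_t)\qquad\text{for all }t\in\Gamma\text{ and }j\in B_t.
\end{equation}
Every group lies in some $\Gamma$, so the sum of the $\xi_j$ over each block is at most $\sigma$. Since the total is at least $g\sigma$, each of these sums equals $\sigma$, and all the inequalities (\ref{eq:dominate}) are equalities. By injectivity, $\alpha^\Gamma_t$ does not depend on $\Gamma$. The admissible assignments $\alpha^\Gamma$ are therefore the restrictions of one assignment, which satisfies the formula.

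Here $m$ is a constant, $r=O(D)$ and $D^{gq}=O(2^\nu)$. The length and the construction time of the system are at most $D^{\kappa q+1}\nu^{O(1)}$. By (\ref{eq:q}), satisfiability is decided in time
\[
D^{(1-\gamma)m+c(\kappa q+1)}\,\nu^{O(1)}\leq2^{(1-\gamma/2)\nu}\,\nu^{O(1)},
\]
which contradicts SETH.

$\bullet$ Proof of the third statement. Run such an algorithm with $\varepsilon=1/(r+1)$. If $\OPT\geq r$, it returns at least $r^2/(r+1)>r-1$ equations, hence at least $r$. It therefore decides whether $\OPT\geq r$, in time at most $2^mf(m)\,r^{(1-\gamma)m}|S|^c$. This contradicts the second statement.
\end{proof}

\section{Conclusion}

We have shown that a largest consistent subsystem of a max-$T$ system is easy to find once one knows how many equations to credit to each unknown (Theorem \ref{th:quota}). Trying all possibilities gives exact algorithms, and trying only approximate proportions gives an approximation scheme. For every continuous t-norm, each trial costs a number of operations linear in the number of equations. Under SETH, the base $2$ in general position is optimal for the three usual t-norms, and the exponent of $1/\varepsilon$ is asymptotically optimal for the product and \L ukasiewicz's t-norm.

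In max-$T$ learning with one output and few weights, (Theorem \ref{th:scheme}) fits almost as many examples as possible within a given tolerance, with no assumption on the outliers. Two questions remain. The first is the best base of the exponential in (Theorem \ref{th:scheme}) for a fixed $\varepsilon$. The second concerns weight matrices with several outputs, when an example counts only if all its outputs are fitted. An example must then be credited to several unknowns at once, and (Lemma \ref{lem:mono}) no longer applies.

\end{document}
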